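# Limits of Learning with Bounded Memory and Reasoning in Heavy-Tailed Random Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fujiwara-Greve and Nielsen studied players who remember $m$ periods and iterate best responses to mixed beliefs at most $n$ times. They constructed games in which such players miss the Nash equilibrium from some initial states. We show that this failure is typical when payoffs have heavy tails, and we determine how much memory and reasoning remove it.

Consider $N\times N$ games with independent payoffs that are bounded below and have a density of order $t^{-\alpha-1}$, where $\alpha>1$. Let $n\ge2$. The following statements hold with probability tending to one. Asymptotically a fraction $1/\alpha$ of the minimal weak-curb sets are curb. For players who give positive probability to every feasible choice, convergence to a minimal curb set from every initial state has the threshold $mn=N^{1/(2\alpha)+o(1)}$. From a typical initial state, no pure Nash equilibrium can be reached at all if $n\le N^{1/(2\alpha)-\epsilon}$ and $m\le(1-\epsilon)\log\log N/(2\log\alpha)$. Both bounds are sharp: if either one is exceeded by an $\epsilon$ margin, every pure Nash equilibrium can be reached.

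JEL classification number: C73.
Key words: learning, random game, memory, forward-looking, curb set.

## 1 Introduction

We ask how much memory and how many steps of reasoning players need in a game that was not designed to defeat them. We use the behavior rules of Fujiwara-Greve and Nielsen [6]. A player sees the last $m$ action profiles. She either repeats an observed action or uses an M$n$ rule, which best responds to a belief over the choices of less sophisticated opponents.

Proposition 2 and Section 4 of [6] show that every such limitation is defeated by some game. Their game contains a long best-response cycle, and its payoffs are tuned to $m$ and $n$ so that no feasible belief justifies leaving the cycle. This leaves open whether the obstacle survives when the payoffs are not tuned and the initial state is not chosen. We show that it does in large games with independent power-law payoffs, that is, when a few outcomes pay far more than the rest. The tail index $\alpha$ can be any number above one, so the payoffs can have any prescribed number of finite moments.

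We obtain three results, each with probability tending to one as the number $N$ of actions grows. First, the minimal curb sets are the best-response cycles shorter than about $N^{1/(2\alpha)}$. Second, slightly longer cycles trap the players unless $mn$ is at least about $N^{1/(2\alpha)}$. Above this level, players who try all feasible choices converge from every initial state. For this purpose memory and reasoning are substitutes.

Third, we consider the weaker goal of having some chance to reach a pure Nash equilibrium from a typical initial state. Here the two resources are very unequal. Players with any fixed memory need about $N^{1/(2\alpha)}$ steps of reasoning. Players who remember slightly more than $\log\log N/(2\log\alpha)$ periods need only two steps. Slightly less memory does not even lower the exponent of the required depth. This last lower bound is the main result.

Let us place these results in the literature. Curb sets are due to Basu and Weibull [2]. Hurkens [9] proved convergence to minimal curb sets under sufficiently long memory or unlimited sophistication. A large random game has a pure Nash equilibrium with probability tending to $1-1/e$ [7]. Amiet, Collevecchio and Hamza [1] and Heinrich et al. [8] showed that the two-player best-response dynamic rarely finds one. Best-response cycles in random games are studied in [10] and [11]. These works concern ordinal properties, for which the payoff distribution is irrelevant. Our lower bounds allow arbitrary mixed beliefs and polynomially many steps of reasoning.

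The closest work on mixed beliefs is Pei and Takahashi [13]. They showed that the number of rationalizable actions depends on the distribution, and that asymptotically all actions are rationalizable under a finite third moment. Our Lemma 3(b) is in the same spirit. Benisch, Davis and Sandholm [3] observed in simulations that the smallest curb set of a random game tends to be very small or very large. We know of no earlier thresholds for memory or depth of reasoning in this setting. Our main proof adapts the register count of Ershov [5] and the pebbling argument of Paterson and Hewitt [12] and Cook [4].

Section 2 explains the two thresholds informally. Section 3 contains the model and the results, and Section 4 discusses the assumptions. The longer proofs are in the Appendix.

## 2 Motivating Examples

**Example 1: Two ways to overturn a near tie.**

Table 1 gives the payoffs of player 1.

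| P1 \ P2 | $y_1$ | $y_2$ | $y_3$ | $y_4$ |
|---|---|---|---|---|
| $r_1$ | 100 | 0 | 0 | 0 |
| $r_2$ | 0 | 100 | 0 | 0 |
| $r_3$ | 0 | 0 | 100 | 0 |
| $r_4$ | 0 | 0 | 0 | 100 |
| $r_5$ | 90 | 6 | 6 | 20 |

Table 1

Action $r_5$ nearly ties with $r_1$ against $y_1$. It is not a best response to any belief on two of $y_1,y_2,y_3$, but it is the best response to the uniform belief on all three. It is also the best response to the uniform belief on $\{y_1,y_4\}$. Thus a near tie can be overturned by many weak helpers or by one strong helper.

The next two examples are heuristic calculations. The proofs do not use them.

**Example 2: Reasoning supplies many weak helpers.**

With tail index $\alpha$, the largest payoffs against a given action are of order $D=N^{1/\alpha}$, while typical payoffs are of order one. Suppose that $k$ actions are available for a belief. The closest tie among them has a gap of order $D/k$, and together they give help of order $k$. New best responses therefore appear when $k^2\approx D$. Along a best-response cycle $k$ is at most $mn$, which suggests the threshold $mn\approx N^{1/(2\alpha)}$.

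**Example 3: Memory supplies one strong helper.**

Suppose that the players can reach a fraction $p$ of all actions. With one more place in memory, they can hold a near tie while they fetch the best of these $pN$ helpers. Its help is of order $(pN)^{1/\alpha}$, so a fraction $p^{1/\alpha}$ of the actions acquire a second successor. The reachable fraction then grows from $p$ to about $p^{1/\alpha}$.

Starting from $p\approx N^{-1/2}$, it takes $\log\log N/\log\alpha$ such rounds to reach a constant fraction. Each remembered period provides two places, one for each player.

## 3 Possibility and Impossibility of Learning in Random Games

### 3.1 Model

The players have disjoint action sets $A_1,A_2$ of size $N$, which we call the two *sides* of $A=A_1\cup A_2$. For $r$ and $y$ on opposite sides, $u(r,y)$ is the payoff from playing $r$ against $y$.

**Assumption.** The $2N^2$ payoffs are independent and have a common density $f$ supported in $[1,\infty)$. There are constants $\alpha>1$ and $c_1,c_2>0$ such that $f(t)\le c_2t^{-\alpha-1}$ for all $t\ge1$ and $f(t)\ge c_1t^{-\alpha-1}$ for all large $t$.

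The Pareto distribution is the leading case. The lower end of the support is a normalization. Write
$$\kappa=\frac1{2\alpha},\qquad m^*=\frac{\log\log N}{2\log\alpha}.$$
An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$.

Let $b(y)$ be the best response to $y$, which is almost surely unique. For $S\subset A$, let $\beta(S)$ be the set of pure best responses to beliefs supported in $S\cap A_1$ or in $S\cap A_2$. A nonempty set $S$ is *weak-curb* if $b(S)\subset S$ and *curb* if $\beta(S)\subset S$. The minimal weak-curb sets are exactly the cycles of $b$. The *length* of a cycle is its number of actions on each side. The *orbit* of $x$ is $\{x,b(x),b^2(x),\dots\}$.

An *observation* consists of the last $m\ge1$ action profiles. If $S$ is the set of actions in it, define
$$L_0(S)=S,\qquad L_1(S)=S\cup b(S),\qquad L_{t+1}(S)=S\cup\beta(L_t(S))\quad(t\ge1).$$
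These sets increase with $t$ and with $S$. For $m=1$, the set $L_n(S)$ consists of the actions allowed by the conservative rule and the M$n$ rules of [6]. For $m>1$, the recursion continues the definitions in Section 4 of [6]. Throughout, $n\ge2$, and $m$ and $n$ may depend on $N$.

**Def.** An *$(m,n)$-process* is any process of action profiles in which both actions always belong to $L_n(S)$ for the current observation. It is *diverse* if, after every history, each such profile has probability at least some positive constant, which may depend on the game. An action or profile is *reachable* from an observation if it occurs in some $(m,n)$-process starting there.

Our negative results hold for all $(m,n)$-processes, however the players choose or coordinate their rules. They rest on the following necessary condition for a best response.

Define the *relative payoff* $w(r,y)=u(r,y)/u(b(y),y)$, with $w(r,y)=0$ when $r$ and $y$ are on the same side. Let $w^\circ(r,y)=w(r,y)$ for $r\ne b(y)$ and $w^\circ(b(y),y)=0$. Put
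$$X(S)=\Big\{r\in A:\ \sum_{y\in S}w^\circ(r,y)\ge1\Big\}.$$

**Lemma 1** *For every $S\subset A$, we have $\beta(S)\subset b(S)\cup X(S)$.*

Proof: Let $r$ be a best response to a belief $\xi$ supported in $S$, with expected payoff $v>0$. Comparison with $b(y)$ gives $v\ge\xi(y)u(b(y),y)$ for each $y$. Hence
$$v=\sum_y\xi(y)u(b(y),y)w(r,y)\le v\sum_{y\in S}w(r,y).$$
If $r\notin b(S)$, this implies $r\in X(S)$. ■

### 3.2 Weak-curb sets that are curb

**Proposition 1** *Fix $\epsilon>0$. W.h.p., every minimal curb set is a cycle, every cycle of length at most $N^{\kappa-\epsilon}$ is curb, and the only curb set that meets a cycle of length at least $N^{\kappa+\epsilon}$ is $A$. The fraction of minimal weak-curb sets that are curb converges in probability to $1/\alpha$.*

Proof: See Appendix.

### 3.3 Convergence to a minimal curb set

**Proposition 2** *Fix $\epsilon>0$.*

*(i) If $mn\le N^{\kappa-\epsilon}$, then w.h.p. there is a minimal weak-curb set, disjoint from all minimal curb sets, which no $(m,n)$-process leaves if its initial observation lies in that set.*

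*(ii) If $mn\ge N^{\kappa+\epsilon}$, then w.h.p. every diverse $(m,n)$-process, from every initial observation, almost surely stays in a minimal curb set from some period on.*

Proof: See Appendix.

Part (i) says that traps like those built in [6] arise by chance. Part (ii) says that the exponent cannot be improved.

### 3.4 Reaching a Nash equilibrium

**Proposition 3** *Fix $\epsilon>0$, and choose the initial observation independently of the payoffs.*

*(i) If $n\le N^{\kappa-\epsilon}$ and $m\le(1-\epsilon)m^*$, then w.h.p. only $o(N)$ actions are reachable, and none of them belongs to a pure Nash equilibrium.*

*(ii) If $n\ge N^{\kappa+\epsilon}$ or $m\ge(1+\epsilon)m^*$, then w.h.p. every pure Nash equilibrium is reachable.*

Proof: See Appendix.

Pure equilibria are almost surely strict, and they exist with probability tending to $1-1/e$ [7]. Both statements therefore remain true conditional on existence. By Markov's inequality, part (i) also shows that w.h.p. the game defeats the players from all but a vanishing fraction of the initial observations.

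## 4 Other Payoff Distributions

Some assumption on the tail is necessary, as the following crude bound shows.

**Remark 1** *Suppose instead that the payoffs are independent draws from a fixed bounded atomless distribution. There is a constant $C$ such that the conclusion of Proposition 2(ii) holds for $m=1$ and $n\ge C\log N$.*

Proof: Take $k=\lceil C'\log N\rceil$ actions on one side. For a response $r$, use the uniform belief on those actions against which $r$ earns a fixed small amount more than the mean payoff. For large $C'$, Hoeffding's inequality shows that every $r$ is a best response to its belief, except with probability $N^{-2}$.

By (F1) in the Appendix, w.h.p. this applies for every $x$ to the first $k$ actions on either side that enter the sets $L_t(\{x\})$. These sets grow strictly until they are curb. Hence $L_{2k+2}(\{x\})$ is curb, possibly equal to $A$. The players can therefore enter a minimal curb set in one period. ■

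We do not treat $\alpha\le1$, and we do not bound convergence times. Our games also do not have the unique equilibrium of the construction in [6]. The results concern minimal curb sets and pure equilibria, and they do not exclude that a trap supports a mixed equilibrium.

## APPENDIX

### Preliminaries

Each proposition becomes stronger as $\epsilon$ decreases, so we take $\epsilon$ small and $N$ large. The letters $c,C$ denote positive constants, independent of $N$, which may change from line to line. Let $\mu$ be the mean payoff, and put
$$D=N^{1/\alpha}=N^{2\kappa},\qquad\Lambda=(\log N)^2,\qquad\lambda=\lceil(\log\log N)^2\rceil.$$
The Assumption gives $ct^{-\alpha}\le P(u>t)\le Ct^{-\alpha}$ for $t\ge1$.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $N^{-\omega(1)}$. Such bounds survive polynomially many unions. We use the usual Chernoff bounds. In particular, if $Z$ is a sum of independent variables in $[0,h]$ with mean at most $\bar Z$, then
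$$P(Z\ge2\bar Z)\le e^{-\bar Z/(3h)},\qquad P(Z\ge t)\le(e\bar Z/t)^{t/h}\quad(t\ge\bar Z).$$

The *column* of an action $y$, of either player, is the vector $(u(r,y))_r$. Its positions are called *rows*. Let $M_1>M_2>M_3$ be its three largest entries. The rows of $M_1$ and $M_2$ are its *top* and its *runner-up*. They form a uniformly random pair, independent of the ordered values. We use four elementary facts.

**(F1)** Suppose that columns are uncovered one at a time, each chosen on the basis of the earlier ones. If the procedure stops, continue in a fixed order. On each side, the columns in order of uncovering are independent and have the original distribution.

**(F2)** List one fixed action, followed by the tops and runners-up of the first $t$ uncovered columns. Each entry repeats an earlier one with conditional probability at most $2t/(N-1)$. Hence w.o.p. the list has at most $\Lambda+Ct^2/N$ repetitions.

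**(F3)** Call a column *tame* if $M_1\le D$. This has probability at least $c$. Given tameness, the entries are independent, lie in $[0,D]$ and have mean at most $\mu$.

For $0<\tau\le D$, call a column a *$\tau$-tie* if $M_1-M_2\le\tau$ and $M_2-M_3\ge D$. It suffices that one entry lies in $[2D,3D]$, another exceeds it by at most $\tau$, and the rest are at most $D$. So a $\tau$-tie has probability at least
$$N(N-1)\cdot\frac cN\cdot\frac{c\tau}{DN}\cdot c\ \ge\ \frac{c\tau}D.$$

**(F4)** Index the remembered actions by time modulo $m$, so that each side has $m$ *slots*. A player preserves a slot by repeating her oldest action. Thus the players can overwrite any one slot with any action of $L_n(S)\supset\beta(S)$ on the same side, leaving all other slots unchanged. Also, if an action $x$ of a curb set is in memory, they can play $x$ and $b(x)$ for $m$ periods. After that the process never leaves the curb set.

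### Best responses to a given set of actions

**Lemma 2** *Let $B$ be a fixed set of $k\le\sqrt N$ actions on one side.*

*(a) Let $1\le s\le\min\{k,N^\kappa\}$. The probability that $X(B')\neq\emptyset$ for some $B'\subset B$ with $|B'|\le s$ is at most $C\Lambda^2k^{1+1/\alpha}s^{1-1/\alpha}/D$.*

*(b) Let $k\le N^{\kappa-\epsilon}$. Except with probability $N^{-c\lambda}$, we have $|X(B)|<\lambda$, and each row $r$ has $w^\circ(r,y)>N^{-\kappa}$ for fewer than $\lambda$ actions $y\in B$.*

Proof: Except with probability $ke^{-c\Lambda}$, every column of $B$ has $M_1^\alpha\ge N/\Lambda$. This exception is negligible in both parts. Condition on such maxima and on the tops. The variables $w^\circ(r,y)$ are then independent, and
$$P(w^\circ(r,y)\ge t)\le C\Lambda(t^{-\alpha}-1)/N\qquad(0<t\le1).\tag{1}$$

Put $\sigma=(k/N)^{1/\alpha}s^{1-1/\alpha}$ and $\theta=\sigma/s$, so that $k/N\le\sigma\le N^{-\kappa/\alpha}$. Fix $r$, and let $Z$ be the sum of the terms $w^\circ(r,y)$, $y\in B$, that exceed $\theta$. By (1),
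$$EZ\le Ck\Lambda\theta^{1-\alpha}/N=C\Lambda\sigma.$$
The $s$ largest terms sum to at most $\sigma+Z$. Let $h=\kappa/(16\alpha)$. If $\sigma+Z\ge1$, one of three cases occurs.

*Case 1: Some term is at least $1/2$.* This term is at least $\max\{1/2,\,1-\sigma-Z'\}$, where $Z'$ is $Z$ with that term omitted. We use independence, (1), and $t^{-\alpha}-1\le C(1-t)$ on $[1/2,1]$. Summing over the $k$ terms gives probability at most $C\Lambda^2k\sigma/N$.

*Case 2: Two terms are at least $h$.* The probability is at most $C(k\Lambda/N)^2\le C\Lambda^2k\sigma/N$.

*Case 3: Neither of these holds.* Then the terms in $(\theta,h)$ sum to at least $1/2-\sigma\ge1/4$. The Chernoff bound gives probability at most $(C\Lambda\sigma)^{1/(4h)}\le N^{-3}$.

So the $s$ largest terms reach one with probability at most $C\Lambda^2k\sigma/N$. Summing over $r$ proves (a).

For (b), take $s=k$. The rows belong to $X(B)$ independently, each with probability at most $N^{-1-\epsilon}$. Hence $P(|X(B)|\ge\lambda)\le N^{-\epsilon\lambda}$. By (1), a given row has $\lambda$ terms above $N^{-\kappa}$ with probability at most $(C\Lambda kN^{-1/2})^\lambda$. Since $\kappa<1/2$, summing over rows completes the proof. ■

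**Lemma 3** *Let $B$ be a fixed set of $k$ actions on one side. W.o.p.:*

*(a) if $N^{\kappa+\epsilon}\le k\le D\Lambda$, then $|\beta(B)|\ge(1+N^{-\kappa})k$;*

*(b) if $k\ge D\Lambda$, then $|\beta(B)|=N$.*

Proof: (a) Let $B_0$ consist of the tame columns among the first $\lfloor k/2\rfloor$. W.o.p. every row has total payoff at most $2\mu D\Lambda$ over $B_0$. For $r\neq r'$, let
$$B(r,r')=\{y\in B_0:u(r,y)\ge u(r',y)+1\}.$$
Each of the first $\lfloor k/2\rfloor$ columns belongs to this set with probability at least $c$. So w.o.p. all these sets have size at least $c_0k$, for a constant $0<c_0\le1$.

Let $\tau=c_0k/(2\mu\Lambda)\le D$. Suppose that a column $y$ in the second half of $B$ is a $\tau$-tie with top $r'$ and runner-up $r$. Give weight $1$ to $y$ and weight $1/(2\mu\Lambda)$ to each member of $B(r,r')$. The added weights give $r$ an advantage of at least $\tau$ over $r'$. Every other row earns at most $M_3+D\le M_2$. Thus $r$ is a best response to the normalized belief.

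By (F3), w.o.p. there are at least $ck^2/(D\Lambda)$ such ties. By (F2),
$$|\beta(B)|\ge k+ck^2/(D\Lambda)-\Lambda-Ck^2/N\ge(1+N^{-\kappa})k.$$

(b) Fix $r$. Select the columns in which $r$ earns at least $3\mu$ and all other rows earn at most $D$. W.o.p. their number $g$ is at least $ck$. Given the selection, any other row has total below $2\mu g$ on these columns, except with probability $e^{-\mu g/(3D)}\le e^{-c\Lambda}$. So w.o.p. $r$ is the best response to the uniform belief on them. ■

### What reasoning and memory can reach

**Lemma 4** *Let $k=\lceil N^{\kappa+\epsilon}\rceil$. W.o.p., $L_{3k}(\{x\})=A$ for every $x$ whose orbit has at least $2k$ elements. In particular, $A$ is the only curb set containing such an $x$.*

Proof: Fix $x$, and uncover the columns of $L_0(\{x\}),L_1(\{x\}),\dots$ in this order. Each set is determined by the columns of the previous one. By (F1), w.o.p. Lemma 3 holds for all initial segments of the uncovering order on both sides.

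Let $k_t=\min_i|L_t(\{x\})\cap A_i|$. The assumption on the orbit gives $k_{2k}\ge k$. From then on $k_{t+1}\ge\min\{N,(1+N^{-\kappa})k_t\}$. So $k_t$ reaches $N$ within $O(N^\kappa\log N)\le k$ further levels. ■

Fix $a$ with $1/(1+\alpha)<a<1/2$, and note that $a>\kappa$. Call an action *long* if its orbit has at least $8\lceil N^a\rceil$ elements. By the birthday bound, a given action fails to be long with probability $O(N^{2a-1})$.

**Lemma 5** *Fix $\gamma\in(1/\alpha,1)$. There is a constant $p>0$ such that, for each action $x$, some uncovering procedure has the following properties.*

*(a) W.o.p., either $x$ is not long or the procedure uncovers at least $pN$ columns on each side.*

*(b) While one slot holds $x$, any uncovered action can be brought into memory by overwriting only $\log\log N/(2\log(1/\gamma))+O(1)$ other slots on each side. These slots can be designated in advance.*

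Proof: Put $p_0=N^{a-1}$, $p_j=p_{j-1}^\gamma$ and $t_j=\lceil p_jN\rceil$. Let $J$ be the last index with $p_J\le\bar p$, where $\bar p$ is a small constant chosen below. Then
$$J=\frac{\log\log N}{\log(1/\gamma)}+O(1),\qquad p_J>\bar p^{1/\gamma},\qquad t_j\ge8t_{j-1}\quad(1\le j\le J).$$

**Step 1: The procedure.** Initially only $x$ is *found*. At each step, uncover the column of the earliest found action that is still covered, and declare its top found. Stop after $t_J$ steps, or earlier if no found action remains covered.

The first $t_0$ steps form stage 0. For $j\ge1$, stage $j$ consists of steps $t_{j-1}+1,\dots,t_j$, and in it some runners-up are also declared found, as specified next. Each column thus finds at most two actions, both on the opposite side. Consequently each side has at least $(t-1)/3\ge t/4$ of the first $t\ge4$ uncovered actions.

The *active side* of stage $j$ is $A_1$ for odd $j$ and $A_2$ for even $j$. Let $h=\lfloor t_{j-1}/4\rfloor$ and $\tau=h^{1/\alpha}$. For small $\bar p$ we have $4\tau\le D$. The *helpers* of the stage are the tame columns among the first $h$ uncovered on the active side. A row is *high* if it earns at least $2\tau$ against some helper. It is *low* if it earns at most $\tau$ against every helper.

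A column of the active side uncovered in stage $j$ is *useful* if it is a $\tau$-tie with a low top and a high runner-up. In this case its runner-up is declared found. That runner-up is a best response to the equal mixture of the useful column and one helper. Indeed, its total is at least $M_2+2\tau$, the top has at most $M_1+\tau$, and every other row has at most $M_3+D$. //

**Step 2: Property (a).** W.o.p. the number of helpers is between $ch$ and $h$. An entry of a tame column is at least $2\tau$ with probability at least $c/h$, and it exceeds $\tau$ with probability at most $C/h$. Given the set of helpers, the rows are independent. So w.o.p. at least $cN$ rows are high and at least $cN$ are low.

Each active column of stage $j$ is then useful with conditional probability at least $c\tau/D\ge cp_{j-1}^{1/\alpha}$. Also,
$$t_{j-1}p_{j-1}^{1/\alpha}\ge N^{a-(1-a)/\alpha},$$
which is a positive power of $N$. Hence w.o.p., for all $j$ and all $i\ge t_{j-1}$, if stage $j$ uncovers $i$ active columns, then at least $cip_{j-1}^{1/\alpha}$ of them are useful.

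Assume these events and (F2). Suppose that $x$ is long and the procedure stops after $t<t_J$ steps, so that exactly $t$ actions are found. They include the orbit of $x$. Hence $8t_{j-1}\le t<8t_j$ for some $1\le j\le J$.

With $t'=\min\{t,t_j\}$, stage $j$ has uncovered at least $t'/4-t_{j-1}\ge\max\{t_{j-1},t/64\}$ active columns. By (F2), the number of found actions is at least
$$1+t+ct\,p_{j-1}^{1/\alpha}-\Lambda-Ct\,p_{j-1}^{\gamma}.$$
Here $c$ and $C$ do not depend on $\bar p$. Since $\gamma>1/\alpha$, this number exceeds $t$ if $\bar p$ is small enough, a contradiction. So (a) holds with $p=\bar p^{1/\gamma}/4$. //

**Step 3: Property (b).** Let $s_i(j)$ be one plus the number of stages among $1,\dots,j$ with active side $A_i$. We claim that an action found by the end of stage $j$ can be obtained with $s_i(j)$ slots on side $i$, for $i=1,2$. Use induction on the order in which actions are found.

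To obtain the top of $y$, first obtain $y$ and then write $b(y)$ on the other side. To obtain the runner-up of a useful column $y$ of stage $j$, first obtain $y$ and leave its slot untouched. This leaves $s_i(j-1)$ slots on side $i$. They suffice to obtain the required helper, which was found by the end of stage $j-1$. Then write the runner-up on the other side.

Finally, $s_i(J)\le J/2+2$. ■

### Proof of Proposition 1

**Step 1: Counting cycles.** This calculation is standard. The expected number of cycles of length $\ell$ is
$$\frac1\ell\prod_{i<\ell}(1-i/N)^2.$$
It is $(1+o(1))/\ell$ for $\ell=o(\sqrt N)$, and it is always at most $e^{-\ell(\ell-1)/N}/\ell$. Distinct cycles are disjoint, so the expected number of ordered pairs of distinct cycles with given lengths is at most the product of the two means. Every count over a range of lengths therefore has variance at most its mean.

It follows that w.h.p. there are $(1/2+o(1))\log N$ cycles. For fixed $0\le d<d'<1/2$, w.h.p. $(d'-d+o(1))\log N$ of them have length in $[N^d,N^{d'}]$. //

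**Step 2: Conditioning on $b$.** Given $b$, the columns are independent, each conditioned on its top. Let $B$ be a one-sided subset of a cycle, chosen as a function of $b$, with $|B|\le\sqrt N$. Its tops are distinct. Unconditionally, $|B|$ columns have distinct tops with probability at least $1/2$. The events in Lemmas 2 and 3 are invariant under relabeling of rows. So their failure bounds, multiplied by two, hold for $B$ given $b$. //

**Step 3: Short and long cycles.** Apply Lemma 2(a), with $s=k$, to both sides of a cycle of length $k\le N^{\kappa-\epsilon}$. By Lemma 1, the cycle is curb except with conditional probability $C\Lambda^2N^{-2\epsilon}$. By Step 1, w.h.p. all such cycles are curb.

Lemma 4 gives the claim for lengths at least $N^{\kappa+\epsilon}$. Since there are several cycles, none equals $A$, and these longer cycles are not curb. As $\epsilon$ is arbitrary, the fraction of curb cycles tends to $2\kappa=1/\alpha$. //

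**Step 4: Exits from cycles.** Let $k=\lceil N^{\kappa+\epsilon/2}\rceil$. For a cycle $\Gamma$, let $\Gamma'=\Gamma$ if its length is at most $k$. Otherwise let $\Gamma'$ consist of $2k$ consecutive actions of $\Gamma$, chosen as a function of $b$. We claim:

> W.h.p., for every cycle $\Gamma$ that is not curb, $\beta(\Gamma')$ contains a long action.

W.h.p. there are at most $\Lambda$ cycles, and at most $N^{1-c}$ actions are not long. Condition on such a map $b$.

If $\Gamma$ is not curb, then $\beta(B)\setminus b(B)\neq\emptyset$ for at least one side $B$ of $\Gamma'$. This is immediate if $\Gamma'=\Gamma$, and otherwise it holds w.o.p. by Lemma 3.

For either side $B$, the conditional law of its columns is invariant under permutations of the rows outside $b(B)$. So, given its size, $\beta(B)\setminus b(B)$ is a uniformly random subset of those rows. The probability that it is nonempty and has no long action is at most $N^{1-c}/(N-k)$. Summing over cycles and sides proves the claim. //

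**Step 5: Minimal curb sets.** A minimal curb set contains a cycle. If this cycle is not curb, the set contains a long action by Step 4, and it equals $A$ by Lemma 4. But $A$ is not minimal, because short curb cycles exist. Hence the cycle is curb, and the set equals it. ■

### Proof of Proposition 2

**(i)** Let $s=\lfloor N^{\kappa-\epsilon}\rfloor$ and $\delta=\epsilon(\alpha-1)/(4(\alpha+1))$. W.h.p. there is a cycle $\Gamma$ with length in $[N^{\kappa+\delta},N^{\kappa+2\delta}]$. Choose it as a function of $b$. By Proposition 1, it meets no minimal curb set.

Apply Lemma 2(a) to each side of $\Gamma$, conditionally on $b$. The failure probability is at most
$$C\Lambda^2N^{(\kappa+2\delta)(1+1/\alpha)+(\kappa-\epsilon)(1-1/\alpha)-2\kappa}=C\Lambda^2N^{-\epsilon(1-1/\alpha)/2}.$$
Thus w.h.p. $\beta(B)=b(B)$ for every one-sided $B\subset\Gamma$ with $|B|\le s$.

Let $S\subset\Gamma$ have at most $m$ actions on each side. By induction, $L_t(S)=\bigcup_{i\le t}b^i(S)$ for $t\le n$, because for $t<n$ this set has at most $mn\le s$ actions on each side. So the process stays in $\Gamma$.

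**(ii)** We show that w.h.p. an action of a curb cycle is reachable from every observation. This suffices. By (F4) and the finiteness of the set of observations, a diverse process then has a probability bounded away from zero of being absorbed within a bounded number of periods, after every history.

From any observation, following $b$ leads to a cycle $\Gamma$. If $\Gamma$ is curb, we are done. Otherwise take $k$ and $\Gamma'$ from Step 4 of the previous proof. The players can reach an observation with $\Gamma'\subset L_{n-1}(S)$ as follows.

- If $n\ge2k$, they bring the first action of $\Gamma'$ into memory.
- If $n<2k$, they walk around $\Gamma$ with one slot on each side and store every $n$-th action of $\Gamma'$, starting with the first. This uses at most $\lceil2k/n\rceil+1\le6k/n\le m$ slots on each side.

They can then play a long action $x\in\beta(\Gamma')$. If $n\ge N^{\kappa+\epsilon/2}$, Lemma 4 with $\epsilon/4$ makes every action available next.

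Otherwise $m\ge N^{\epsilon/2}$, and every action uncovered by the procedure of Lemma 5 from $x$ is reachable. Consider any fixed $x$, and condition on a run that uncovers at least $pN$ columns on each side. The remaining columns have their original law. The expected number of cycles of length at least $N^{\kappa/4}$ that lie entirely among them is at most
$$\sum_{\ell\ge N^{\kappa/4}}(1-p)^{2\ell}.$$
So w.o.p. every such cycle is reachable from every long action. By the proof of Proposition 1, w.h.p. one of these cycles is curb. ■

### Proof of Proposition 3

**(i)** Let $S_0$ be the set of initially observed actions, and put
$$\eta=\exp\!\big(-(\log N)^{1-\epsilon/2}\big),\qquad H=\lceil1/\eta\rceil,\qquad j_0=\lfloor\log_2(2\lambda)\rfloor,\qquad I=2m+j_0.$$
Fix an action $z\notin S_0$. In Steps 1-4 we show that $z$ is reachable with probability $o(1)$. We build the tree of possible justifications of $z$ and show that working through it takes more than $2m$ slots.

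**Step 1: Bounds on reasoning within one period.** W.h.p., for every $S\subset A$ with $|S|\le2m$, the set $L=L_n(S)$ satisfies:

(R1) $|X(L)|<2\lambda$.

(R2) For every $r$, the terms $w^\circ(r,y)$, $y\in L$, other than the $\lambda$ largest sum to at most $\eta$.

Proof: Fix $S$, uncover columns level by level, and let $k=\lfloor N^{\kappa-\epsilon/2}\rfloor$. Except with probability $N^{-c\lambda}$, Lemma 2(b) holds for the first $k$ columns on each side. Lemma 1 and induction give
$$L_{t+1}(S)\subset\bigcup_{i\le t+1}b^i\big(S\cup X(L_t(S))\big).$$
If $t<n$ and $|L_t(S)|\le k$, it follows that $|L_{t+1}(S)|\le(n+1)(2m+2\lambda)\le k$. Hence $L$ lies among the first $k$ columns on each side. This gives (R1), and it gives (R2) because $kN^{-\kappa}\le\eta$. There are only $N^{O(m)}=N^{o(\lambda)}$ sets $S$. //

**Step 2: The tree of $z$ and its Poisson approximation.**

The *children* of an action $r$ are the actions $y$ with $w(r,y)\ge\eta$, and $w(r,y)$ is the *weight* of the child. A child is *full* if its weight is one, and *partial* otherwise.

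Grow a tree from $z$, giving each vertex a budget and a counter. The root has budget $3I+3$ and counter 0. A full child inherits the budget, and its counter is one higher than its parent's. A partial child has a budget one lower and counter 0. A vertex with budget 0 or counter $H$ is *cut* and is not expanded. The tree is *clean* if no action occurs twice and no action of $S_0$ occurs.

Let $\nu$ be $N$ times the law of $w(r,y)$, restricted to $[\eta,1]$, for $r,y$ on opposite sides. The *Poisson tree* is grown by the same rules, except that the weights of the children of different vertices are independent Poisson processes with intensity $\nu$.

> The two trees can be coupled so that w.h.p. the tree of $z$ is clean and equals the Poisson tree as a weighted tree.

Proof: Let $F$ be the payoff distribution function, and let $M$ be the maximum of $N-1$ or of $N-2$ payoffs. Then $M^{-\alpha}\le C(1-F(M))$, and $1-F(M)$ is a minimum of uniform variables. So $EM^{-\alpha}\le C/N$ and $EM^{-2\alpha}\le C/N^2$.

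By symmetry, $\nu(\{1\})=1$. Conditioning on the other entries of the column shows that on $[\eta,1)$ the density of $\nu$ is
$$N\,E[Mf(tM)]\le Ct^{-\alpha-1}.\tag{2}$$
In the same way, with $\pi=C\eta^{-\alpha}/N$, one given entry of a column has relative payoff at least $\eta$ with probability at most $\pi$. Two given entries both do so with probability at most $\pi^2$.

The Poisson tree has expected size at most $(CH\eta^{-\alpha})^{3I+3}=N^{o(1)}$. So w.h.p. it has fewer than $Q=\lfloor N^{1/10}\rfloor$ vertices. Stop the exploration of the actual tree after $Q$ expansions, or as soon as it ceases to be clean. It then reads the truncated values $w\mathbf 1\{w\ge\eta\}$ in at most $Q$ distinct rows of each column.

The entries of a column are exchangeable, so $Q$ adaptively chosen entries have the same law as $Q$ fixed entries. This law and the product of its marginals both give probability at most $\pi^2$ to two specified entries being nonzero. Comparing the outcomes with at most one nonzero entry shows that they differ by $O(Q^2\pi^2)$ in total variation.

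Now replace the columns, one at a time, by columns of independent truncated values with the same marginals. The law of the exploration changes by $O(NQ^2\pi^2)=o(1)$ in total.

In the independent model, an expansion meets an earlier action or a member of $S_0$ with probability $O((Q+2m)\pi)$, as long as at most $Q$ vertices have appeared. Its new children are within $O(N\pi^2+(Q+2m)\pi)$ of the Poisson process in total variation. Summed over $Q$ expansions, these errors are $o(1)$. //

**Step 3: The rank of the root.**

Call a vertex *fragile* if it has a partial child of weight at least $1-\lambda\eta$. Two distinct partial children of a vertex, with weights $w\ge w'$, are *linked* if $w+\lambda w'\ge1$.

Define the *rank* $\rho$ from the leaves upward. Cut vertices and fragile vertices have rank 0. For any other vertex, the rank is the minimum of the following numbers, with $\min\emptyset=\infty$:

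- $\rho(x)$, for each full child $x$;
- $\max\{\rho(x),\rho(y),1+\min(\rho(x),\rho(y))\}$, for each linked pair $x,y$.

> W.h.p. the root of the Poisson tree has rank greater than $I$.

Proof: Let $g_j(d)$ be the probability that a vertex with budget $d$ and counter 0 has rank at most $j$. Put $g_{-1}=0$.

Call an expanded vertex with budget $d+1$ *marked* if it is fragile, or if it has a linked pair with one rank at most $j$ and the other at most $j-1$. Let $q$ be the probability of a mark.

In a linked pair, the larger weight $w$ is at least $1/(\lambda+1)$, and the smaller is at least $(1-w)/\lambda$. Consider linked pairs whose heavier member has rank at most $i$ and whose lighter member has rank at most $i'$. By (2), the expected number of children that are the heavier member of such a pair is at most
$$g_i(d)\int_{1/(\lambda+1)}^1Cw^{-\alpha-1}\min\Big\{1,\ Cg_{i'}(d)\Big(\frac{\lambda}{1-w}\Big)^{\alpha}\Big\}\,dw\ \le\ C\lambda^{\alpha+2}g_i(d)\,g_{i'}(d)^{1/\alpha}.$$
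Here we used $\alpha>1$. Since $g_{j-1}\le g_j$, we have $g_{j-1}g_j^{1/\alpha}\le g_jg_{j-1}^{1/\alpha}$. Fragility has probability at most $C\lambda\eta$. Therefore
$$q\le C\lambda^{\alpha+2}\big(\eta+g_j(d)\,g_{j-1}(d)^{1/\alpha}\big).$$

Take a root with budget $d+1$. Its descendants through full children form a Galton-Watson tree with Poisson(1) offspring, truncated at generation $H$. The marks are independent of each other and of this tree. The root has rank at most $j$ only if this tree reaches generation $H$ or contains a mark.

The probabilities $s_t$ of reaching generation $t$ satisfy $s_{t+1}=1-e^{-s_t}\le s_t/(1+s_t/2)$, so $s_H\le2/H$. The probability $s$ that the untruncated tree contains a mark satisfies
$$s=1-(1-q)e^{-s}\le q+s-s^2/3,$$
so $s\le\sqrt{3q}$. With $K=C\lambda^{\alpha/2+1}\ge1$, we obtain
$$g_j(d+1)\le K\max\big\{\eta,\ g_j(d)\,g_{j-1}(d)^{1/\alpha}\big\}^{1/2}.\tag{3}$$

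For $j\ge0$, let $\phi_j(d)=\frac12\alpha^{-j}\big(1-2^j(3/4)^d\big)$. Then $\phi_j(0)\le0$ and $\phi_j(d)\le1/2$. For $j\ge1$,
$$\phi_j(d+1)=\tfrac12\big(\phi_j(d)+\phi_{j-1}(d)/\alpha\big).$$
Induction on $d$ in (3) gives $g_j(d)\le K^d\eta^{\phi_j(d)}$. Since $2^I(3/4)^{3I+3}\le1/2$,
$$g_I(3I+3)\le K^{3I+3}\,\eta^{\alpha^{-I}/4}.$$
The bound on $m$ gives $\alpha^I\le(\log N)^{1-\epsilon+o(1)}$. The right side is therefore at most $\exp\big(O(\lambda)-(\log N)^{\epsilon/2-o(1)}\big)$, which tends to zero. //

**Step 4: High rank requires memory.** If Step 1 holds, the tree of $z$ is clean, and $\rho(z)>I$, then $z$ is not reachable.

Proof: Let $S_0,S_1,\dots$ be the remembered sets along any $(m,n)$-process, and write $L^t=L_n(S_t)$. Then $|S_t|\le2m$ and $S_{t+1}\subset L^t$. We first establish an alternative.

$(*)$ If $\rho(v)\ge j\ge1$ and $v\in L^t\setminus S_t$, then either $v$ has a child in $L^t$ of rank at least $j$, or $v\in X(L^t)$ and $v$ has two children in $L^t$ of rank at least $j-1$.

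The vertex $v$ is neither cut nor fragile. If $v\in b(L^t)$, it has a full child in $L^t$, and the first case holds. Otherwise $v\in X(L^t)$ by Lemma 1. Let $w\ge w'$ be the two largest values of $w^\circ(v,y)$ for $y\in L^t$. By (R2),
$$1\le w+(\lambda-1)w'+\eta.$$
If $w'<\eta$, then $v$ would be fragile. So $w'\ge\eta$, and the two actions form a linked pair. The definition of rank now gives $(*)$.

Let $T_v$ be the subtree rooted at $v$. Call it *occupied* at time $t$ if it meets $S_t$. Suppose that $\rho(v)\ge j$, that $v\in L^t$, and that $T_v$ is unoccupied at $t$. By $(*)$ and induction on height, $|T_v\cap X(L^t)|\ge2^j-1$. Together with (R1), this gives:

$(**)$ If $\rho(v)>j_0$ and $v\in L^t$, then $T_v$ is occupied at time $t$.

We now claim the following. Let $i\ge1$ and $\rho(v)\ge j_0+i$. If $T_v$ is unoccupied at time $t'$ and $v\in L^{t''}$ for some $t''\ge t'$, then $|T_v\cap S_t|\ge i$ for some $t\in(t',t'']$.

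For $i=1$ this is $(**)$. For $i\ge2$, use induction on height, and take $t''$ as small as possible. Then $v\notin S_{t''}$. Indeed, either $t''=t'$, or $S_{t''}\subset L^{t''-1}$ and the latter set does not contain $v$. So $(*)$ applies.

If $v$ has a child in $L^{t''}$ of rank at least $j_0+i$, apply the induction hypothesis to that child. Otherwise it has two children $x,y\in L^{t''}$ of rank at least $j_0+i-1$. Take the last time in $[t',t'']$ at which one of $T_x,T_y$ is unoccupied, say $T_x$. By induction, $T_x$ contains at least $i-1$ remembered actions at some later time $t\le t''$. At that time the disjoint subtree $T_y$ is occupied. This proves the claim.

The whole tree is unoccupied at time 0. If $z$ were reachable, the claim with $i=2m+1$ would contradict $|S_t|\le2m$. //

**Step 5: No equilibrium action is reachable.**

Let $R$ be the set of reachable actions. The bounds above are uniform in $z$, so $E|R|=o(N)$. Hence there is $k=o(N)$ with $|R|\le k$ w.h.p.

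One can determine $R$ by uncovering only the columns of $R$. Indeed, the level sets of a reachable observation consist of reachable actions, and each is determined by the columns of the previous one. Let $y_1,y_2,\dots$ be the resulting order.

If $R$ contains one action of a pure Nash equilibrium, it contains both. Then there are $i<t$ with $b(y_i)=y_t$ and $b(y_t)=y_i$. Given the past, this happens at step $t$ with probability $e_t/N$, where $e_t$ is the number of $i<t$ with $b(y_i)=y_t$. Since $\sum_{t\le k}e_t\le k$, it happens within $k$ steps with probability at most $k/N=o(1)$. This proves (i). //

**(ii)** Fix an initially observed action $x$. W.h.p. it is long. If $n\ge N^{\kappa+\epsilon}$, Lemma 4 with $\epsilon/2$ shows that every profile is available immediately.

Suppose instead that $m\ge(1+\epsilon)m^*$. Choose $\gamma\in(1/\alpha,1)$ with $1/\log(1/\gamma)\le(1+\epsilon/2)/\log\alpha$, and run the procedure of Lemma 5. The number of spare slots tends to infinity. So for every fixed $s$, any $s$ uncovered actions can be held in memory together.

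Let $B$ consist of the first $\lceil pN\rceil$ actions of $A_2$ in the uncovering order, continued as in (F1) if necessary. Fix $\zeta>0$ and $r\in A_1$. Call $y\in B$ *good* if $u(r,y)\ge2D/s$ and all other entries of its column are at most $D$. The number of good actions is binomial with mean at least $cps^\alpha$. Since $\alpha>1$, we can fix $s$ so large that at least $s$ actions are good with probability at least $1-\zeta$.

Against the first $s$ good actions, $r$ earns a total of at least $2D$. Another row can match this only if it has two entries above $D/s$. The probability that some row does so is at most $Ns^2(Cs^\alpha/N)^2=o(1)$.

Let $U$ be the set of actions of $A_1$ that are not a best response to any belief on at most $s$ members of $B$. We have shown that $E|U|\le2\zeta N$.

W.h.p. the procedure uncovers all of $B$. In that case it determines $U$, and every action in $A_1\setminus U$ is reachable. An unreachable pure equilibrium must then consist of an action in $U$ and an action in $A_2$, both still covered. Given the run of the procedure, each such pair is an equilibrium with probability $N^{-2}$. So an unreachable pure equilibrium exists with probability at most $2\zeta+o(1)$. Since $\zeta$ is arbitrary, (ii) follows. ■
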